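# Certifying Strict Dissipativity of Lipschitz Systems with Neural Koopman Models: A Converse Theorem and Worst-Case Data Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a learned Koopman model can prove that an unknown discrete-time system is $(Q,S,R)$-dissipative, where $Q\le0$. The system evolves on a compact invariant set and its state is measured. Lipschitz bounds and a quadratic bound on the linearization error at the equilibrium are known. First, we strengthen the transfer theorem of Xu, Sivaranjani and Gupta. Our guarantee does not presuppose that the system is dissipative and, given one small additional matrix inequality, excludes no ball around the equilibrium. Second, we prove a converse. Every strictly dissipative system with storage at most $K\|x\|^2$, continuous or not, is certified by an explicit bilinear Koopman model with ReLU encoders once the data are accurate enough. Third, we quantify the data needed. For a Lipschitz constant $L>1$ in the state, any $\varepsilon>0$ and a small dissipation margin $\rho$, noise level $L^{-(1+\varepsilon)K/\rho}$ and $L^{(1+\varepsilon)dK/\rho}$ samples suffice, where $d$ counts states and inputs. For passivity, at least two states and sufficiently large derivative bounds, no method can replace $1+\varepsilon$ by $1-\varepsilon$ in either exponent.

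## I. Introduction

Dissipativity [2] allows a feedback loop to be analyzed one component at a time. When a component is known only through data, it is natural to identify a dissipative model of it, for instance a lifted Koopman model [3]. A design based on that model is justified only if the plant is dissipative too.

The closest work on this question is that of Xu, Sivaranjani and Gupta [1]. Their Theorem 1 takes a linear neural Koopman model satisfying a strict linear matrix inequality (LMI). It concludes that the plant is dissipative for $\|x\|\ge\eta>0$ if the margins dominate certain error terms. The plant is assumed in advance to be dissipative, and this assumption cannot simply be dropped (Section IV). The required input margin need not vanish with the errors. There is also no guarantee that an accurate model meeting the conditions exists. Exact linear lifts are now known to be restrictive [4], [5].

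Other approaches leave related gaps. Error bounds for bilinear surrogates [6] and polynomial envelopes [7] give sufficient conditions for stability and dissipativity, respectively. The kernel method of Ye and Tang [8] bounds the violation of the dissipation inequality with high probability, and leaves open when a storage function of the required form exists. For known control-affine systems, convex programs combine quadratic and piecewise affine storage functions [9], [10]. Feasibility of such programs under strictness hypotheses is studied in [10] and, for Lyapunov functions, in [11]. Sharf [12] relates the sample complexity of gain estimation to covering numbers, assuming a Lipschitz input-output operator and input signals bounded away from zero.

In this paper, we work under Assumptions 1 and 2 below and make three contributions.

1. Theorem 1 transfers dissipativity from a linear or bilinear model, with arbitrary storage, to a plant not known to be dissipative. Together with a local LMI, it covers the whole domain.
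2. Theorem 2 shows that these conditions can be met for every strictly dissipative plant with quadratically bounded storage, with an arbitrarily small loss of margin. The certificate is a finite convex program.
3. Theorem 3 shows that the noise tolerance and sample size of this program have optimal leading exponents among all tests. The lower bound is a worst-case statement for passivity, with $L>1$, at least two states and sufficiently large derivative bounds. It shows that the cost is exponential in the inverse margin even in fixed dimension and at any fixed order of smoothness.

We know of no earlier converse of this generality for Koopman models learned from noisy data, and of no earlier determination of these exponents.

Several ingredients are borrowed. Our models have the input-state separable form of [13], and the particular one we construct is a Markov chain approximation [14]. Lemma 1 applies an averaging device from ergodic optimization (see [15]) to Willems' available storage. Regularization of storage functions in continuous time is studied in [16]. The lower bound hides a bump between samples, as in [12]. Its mechanism is akin to the logarithmic modulus of continuity of rotation numbers [17].

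Section II fixes the setting, Section III states the results, and Section IV works through two examples. The Appendix contains the proofs.

**Notation:** $A'$ is the transpose of $A$, $\|\cdot\|$ is the Euclidean or induced norm, and $e_i$ is a standard basis vector. Inequalities between symmetric matrices are in the semidefinite order. We write $a_+=\max\{a,0\}$.

## II. Preliminaries

The plant is
$$
\Sigma_{nl}:\quad x(k+1)=f(x(k),u(k)),\qquad y(k)=g(x(k),u(k))\in\mathbb R^p. \tag{1}
$$
The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ are compact. Their product $\Xi$ contains the ball of radius $r_0>0$ about the origin, and $f(\Xi)\subset\mathcal X$. We write $\xi=(x,u)$, $d=n+m$ and $F=(f,g)$.

**Assumption 1.** There are known constants $L>0$, $L_F\ge1$, $H\ge0$ and an unknown matrix $J$ such that, on $\Xi$,
$$
\begin{gathered}
\|f(x,u)-f(\bar x,u)\|\le L\|x-\bar x\|,\qquad
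\|F(\xi)-F(\bar\xi)\|\le L_F\|\xi-\bar\xi\|,\\
\|F(\xi)-J\xi\|\le H\|\xi\|^2 .
\end{gathered}\tag{2}
$$

In particular, $F(0)=0$ and $\|J\|\le L_F$. We set $G_T=\sum_{k=0}^{T-1}L^k$.

**Assumption 2.** The data provide a map $\hat F=(\hat f,\hat g)$ and a number $\delta>0$ with $\|\hat F(\xi)-F(\xi)\|\le\delta$ on $\Xi$.

For example, suppose that $F$ is measured with error at most $\delta_d$ at finitely many points, and that every point of $\Xi$ lies within $\delta_x$ of one of them. Returning the nearest measurement gives $\delta=\delta_d+L_F\delta_x$.

Fix $(Q,S,R)$ with $Q\le0$, and let
$$
w(y,u)=y'Qy+2y'Su+u'Ru,\qquad
s_{\rho,\nu}(x,u,y)=w(y,u)-\rho\|x\|^2-\nu\|u\|^2 .
$$
For $\rho\ge0$, the function $s_{\rho,\nu}$ is concave in $(x,y)$.

**Definition 1.** A function $V$ *satisfies $\mathrm D(\rho,\nu)$ at $\xi$* if
$$
V(f(\xi))-V(x)\le s_{\rho,\nu}(x,u,g(\xi)). \tag{3}
$$
For $\rho,\nu\ge0$, the plant is *dissipative with indices $(\rho,\nu)$* if some $V:\mathcal X\to[0,\infty)$ satisfies (3) on $\Xi$. It is *strictly dissipative* if $\rho,\nu>0$. It has *storage bound $K$* if this $V$ can be chosen with $V(x)\le K\|x\|^2$.

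No continuity is required of $V$. Taking $u=0$ in (3) shows that every storage function satisfies $V(x)\ge\rho\|x\|^2$.

## III. Certifying Dissipativity with Neural Koopman Operators

### A. Neural Koopman Models

A model consists of a state encoder $\phi:\mathcal X\to\mathbb R^N$, a decoder $\psi$, an input encoder $\chi$ with finitely many components, and the dynamics
$$
\Sigma_l:\quad
\begin{aligned}
z(k+1)&=\textstyle\sum_j\chi_j(u(k))A_jz(k)+Bu(k),& z(0)&=\phi(x(0)),\\
\tilde y(k)&=\textstyle\sum_j\chi_j(u(k))C_jz(k)+Du(k),& \tilde x(k)&=\psi(z(k)).
\end{aligned}\tag{4}
$$
The linear models of [1] are the case $\chi\equiv1$.

We call $\Sigma_l$ *dissipative with indices $(\rho,\nu)$* if there are a forward invariant set $\mathcal Z\supset\phi(\mathcal X)$ and a function $\tilde V:\mathcal Z\to[0,\infty)$ such that
$$
\tilde V(z^+)-\tilde V(z)\le s_{\rho,\nu}(\psi(z),u,\tilde y)\qquad\text{on }\mathcal Z\times\mathcal U,
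$$
where $z^+$ is the successor of $z$. We put $\Phi=\tilde V\circ\phi$.

The LMI of [1] with margins $(\rho_l,\nu)$ implies this property on $\mathcal Z=\mathbb R^N$. One replaces $\psi$ by $\psi-\psi(0)$ and takes $\rho=\rho_l/\mathrm{Lip}(\psi)^2$.

### B. A Guarantee on the Whole Domain

We compare model and plant over a horizon $T\ge1$. Let $\delta_p,\delta_v,\kappa\ge0$ satisfy, for all initial states and input sequences,
$$
\|\tilde x(k)-x(k)\|\le\delta_p,\quad \|\tilde y(k)-y(k)\|\le\delta_p\qquad(0\le k<T), \tag{5a}
$$
$$
\Phi(x(k))-\tilde V(z(k))\le\kappa\|x(k)\|^2+\delta_v\qquad(1\le k\le T). \tag{5b}
$$
Condition (5b) bounds the storage gained when the model is restarted at the true state.

Near the equilibrium we use finite differences. For $0<r\le r_0$, let $\hat J$ have columns $\hat F(re_i)/r$, and let $\hat D$ be its block from $u$ to $y$. Set
$$
\gamma=\sqrt d\,(\delta/r+Hr)+Hr .
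$$
Then $\|\hat J-J\|\le\gamma-Hr$, so $\|F(\xi)-\hat J\xi\|\le\gamma\|\xi\|$ for $\|\xi\|\le r$. The local condition asks for $P\ge0$ and $\tau\ge0$ such that
$$
x_+'Px_+-x'Px-s_{\rho,\nu}(x,u,y)\le\tau\big(\|(x_+,y)-\hat J\xi\|^2-\gamma^2\|\xi\|^2\big) \tag{6}
$$
for all vectors $\xi,x_+,y$. This is an LMI of size $2n+m+p$, independent of $N$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\Sigma_l$ be dissipative with indices $\rho,\nu\ge0$ and bounded $\Phi$, and let (5) hold. For $\eta>0$, define*
$$
\mu_1=\frac{2\ell\delta_p}{\eta}+\frac{\delta_v}{T\eta^2},\qquad \ell=\rho+\|Q\|L_F+\|S\|. \tag{7}
$$

*(i) Some $V_0$ with $0\le V_0\le\Phi$ satisfies $\mathrm D(\rho-\kappa/T-\mu_1,\ \nu-\mu_1)$ at every $\xi\in\Xi$ with $\|\xi\|\ge\eta$.*

*(ii) Suppose also that $\eta\le r$, that (6) holds, and that $\max\{\Phi(x),x'Px\}\le c$ for $\|x\|\le L_F\eta$. Put*
$$
\mu=\mu_1+2c/r^2. \tag{8}
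$$
*If $\rho\ge\kappa/T+\mu$ and $\nu\ge\mu$, then $\Sigma_{nl}$ is dissipative on all of $\Xi$, with indices $(\rho-\kappa/T-\mu,\ \nu-\mu)$ and a finite storage bound.*

**Remark 1.** In [1], the input margin must exceed $\|Q\|^2\|D\|^2$ however small the errors are. Here $\mu_1$ vanishes with the errors. The term $2c/r^2$ vanishes with $\eta$ if $\Phi(x)\to0$ as $x\to0$. In exchange, we use data on $f$, sampling in the input as well as the state, and the bounds (2).

**Remark 2.** If $\Phi(x)\le K\|x\|^2$, then (5b) holds automatically with $\kappa=K$ and $\delta_v=0$. Accurate state and output predictions over $T>K/\rho$ steps then suffice for (i), with no bound on the lifted residual.

For Lipschitz $\Phi$, all quantities in (5) can be bounded from data. Simulating $\hat f$, projected onto $\mathcal X$, reproduces $x(k)$ to within $2G_k\delta$. It then remains to compare two known systems.

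The proof averages finite-horizon storage functions, which spreads the cost of a restart over $T$ steps. It then joins the result to $x'Px$ by taking a pointwise median.

### C. Convex Certificate and Converse Theorem

We now build a model from $\hat F$. Choose nodes $x_0=0,x_1,\dots,x_{N-1}\in\mathcal X$ forming a $\delta/(2\sqrt n)$-net in the maximum norm, with $N=O(\delta^{-n})$. Define
$$
b_i(x)=\min\Big\{1,\Big(2-\tfrac{2\sqrt n}{\delta}\|x-x_i\|_\infty\Big)_+\Big\},\qquad
\phi_i=\max_{l\le i}b_l-\max_{l<i}b_l,
$$
where an empty maximum is $0$.

The map $\phi$ is composed of affine maps, maxima and minima, so it is a ReLU network. It takes values in the probability simplex, and $\phi_i(x)>0$ implies $\|x-x_i\|\le\delta$. Define nodes $u_j\in\mathcal U$ and the encoder $\chi$ in the same way. The decoder is $\psi(z)=\sum_iz_ix_i$.

Write $\xi_{ij}=(x_i,u_j)$ and fix a radius $\lambda>0$. Each pair $(i,j)$ receives a successor index $\iota(i,j)$ and an output $y_{ij}(u)$.

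- If $\|\xi_{ij}\|\ge\lambda$, the pair is *active*. Then $x_{\iota(i,j)}$ is a node nearest to $\hat f(\xi_{ij})$, and $y_{ij}(u)=\hat g(\xi_{ij})+\hat D(u-u_j)$.
- Otherwise, $\iota(i,j)=0$ and $y_{ij}(u)=\hat Du$.

The model is (4) with
$$
A_je_i=e_{\iota(i,j)},\qquad C_je_i=y_{ij}(0),\qquad B=0,\qquad D=\hat D. \tag{9}
$$
It leaves the simplex invariant. We seek a storage function $\tilde V(z)=v'z$ subject to
$$
\rho\|x_i\|^2\le v_i\le K\|x_i\|^2,\qquad 0\le P\le KI, \tag{10a}
$$
$$
v_{\iota(i,j)}-v_i\le\min_{\|u-u_j\|\le\delta}s_{\rho,\nu}(x_i,u,y_{ij}(u))\quad\text{for active }(i,j), \tag{10b}
$$
$$
v_l-v_{\iota(i,j)}\le\delta_v\quad\text{whenever }\|x_l-\hat f(\xi_{ij})\|\le4L_F\delta. \tag{10c}
$$
For fixed nonnegative $\rho,\nu,K,\delta_v$, conditions (6) and (10) form a linear program in $v$ and a small semidefinite program in $(P,\tau)$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let (6) and (10) be feasible. Then the model (9) is dissipative on the simplex with indices $(\rho,\nu)$. In Theorem 1 one may take $T=1$, $\kappa=0$, the $\delta_v$ of (10c), and*
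$$
\delta_p=(L_F+\|\hat D\|)(\lambda+4\delta),\qquad c=K(L_F\eta+\delta)^2 .
$$
*Moreover, for all $k\ge0$,*
$$
\|\tilde x(k)-x(k)\|\le G_{k+1}\delta_p,\qquad
\|\tilde y(k)-y(k)\|\le(1+L_FG_{k+1})\delta_p. \tag{11}
$$

We say that the program *certifies* the plant if it is feasible and $\mu\le\min\{\rho,\nu\}$ for some $\eta\le r$. By Theorem 1, a certified plant is dissipative. The next result is the converse.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $\Sigma_{nl}$ be dissipative with indices $\rho_*,\nu_*>0$ and storage bound $K$. There are constants $a_1,\dots,a_4>0$, depending only on $\Xi,Q,S,R,L_F,H,K$, with the following property. Suppose that an integer $T_*\ge1$ and a number $\sigma\in(0,1]$ satisfy*
$$
4\sigma\le\min\{\rho_*-K/T_*,\ \nu_*\},\qquad \delta\le a_4\sigma^4/G_{T_*}. \tag{12}
$$
*Choose*
$$
\begin{gathered}
\rho=\rho_*-K/T_*-3\sigma,\qquad \nu=\nu_*-3\sigma,\\
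r=a_1\sigma,\qquad\eta=a_2\sigma^{3/2},\qquad\lambda=\frac{\delta}{a_3\sigma},\qquad\delta_v=\frac{\sigma\eta^2}{3}.
\end{gathered}\tag{13}
$$
*Then (6) and (10) are feasible, $\mu\le\sigma$, and $\delta_p=O(\delta/\sigma)$. The program therefore certifies the indices $(\rho_*-K/T_*-4\sigma,\ \nu_*-4\sigma)$.*

Taking $T_*$ large and $\sigma$ small yields an equivalence. *Under Assumption 1, a plant is strictly dissipative with a finite storage bound if and only if the program certifies it with positive indices from all sufficiently accurate data.* The certified indices can be made arbitrarily close to $(\rho_*,\nu_*)$.

### D. Optimal Data Requirements

If $L\le1$, then $G_{T_*}\le T_*$. With $T_*=\lceil K/\sigma\rceil$, an error $\delta$ of order $\sigma^5$ loses at most $5\sigma$ in the indices. We do not claim that this power is optimal. For $L>1$, condition (12) is exponentially demanding, and we now show that this is unavoidable.

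Let $\mathcal X$ and $\mathcal U$ be unit balls, let $\beta\ge1$ be an integer, and let $\Lambda\ge1$. Denote by $\mathcal F$ the class of $C^\beta$ plants that satisfy Assumption 1 with $L_F=H=\Lambda$ and whose partial derivatives up to order $\beta$ are bounded by $\Lambda$.

A *test* queries $F$ at points of its choice, possibly adaptively and at random. It receives answers with arbitrary errors of norm at most $\delta_d$, and then accepts or rejects. It *resolves the margin $\rho$* if both of the following hold:

- It accepts, with probability at least $2/3$, every plant in $\mathcal F$ with indices $(\rho,\rho)$ and storage bound $K$.
- It accepts, with probability at most $1/3$, every plant in $\mathcal F$ that is not dissipative.

**Theorem 3.** *Fix $L>1$, $K>0$, $\beta\ge1$ and $\varepsilon\in(0,1)$.*

*(i) For every $\Lambda$ and all sufficiently small $\rho>0$, the program (6), (10) gives a deterministic test that resolves the margin $\rho$. It tolerates $\delta_d=L^{-(1+\varepsilon)K/\rho}$ and uses at most $L^{(1+\varepsilon)dK/(\beta\rho)}$ queries. For $\beta=1$, this holds on any $\Xi$ as in Section II under Assumption 1 alone.*

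*(ii) Let $n\ge2$, $p=m\ge1$ and $w(y,u)=y'u$. There is $\Lambda_0=\Lambda_0(\varepsilon,L,K,\beta,n,m)$ such that the following holds for $\Lambda\ge\Lambda_0$ and all sufficiently small $\rho>0$. No test resolves the margin $\rho$ if*
$$
\delta_d\ge L^{-(1-\varepsilon)K/\rho}.
$$
*Even if $\delta_d=0$, every test that resolves it makes, on some plant in $\mathcal F$, an expected number of queries of at least*
$$
L^{(1-\varepsilon)dK/(\beta\rho)}.
$$

The plant behind (ii) releases about $K\|x\|^2$ units of energy as an angle makes one turn, and it can never complete a second turn. A perturbation of size about $L^{-T}$ lets it turn once every $T$ steps. This destroys dissipativity when $K/T$ is slightly larger than $\rho$.

## IV. Case Study

We give two analytic examples, both on $\mathcal X=\mathcal U=[-1,1]$. The Duffing example of [1] lies outside Assumption 1. Its supply rate is negative at the equilibrium, so no guarantee on its whole domain is possible.

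**Information about $f$ is needed.** Let $f=g=x$ and $w=u^2-y^2$. Take $\phi=\psi=\mathrm{id}$ and $(A,B,C,D)=(0,0,1,0)$. The LMI of [1] holds with $P=2$ and $\rho=\nu=1$. The output and reconstruction errors vanish, so the margin conditions of [1, Theorem 1] hold for $\eta=1/2$ and sufficiently dense exact data.

Nevertheless, $\mathrm D(0,0)$ at $(x,u)=(1,0)$ reads $0\le-1$. That theorem therefore needs its prior assumption of dissipativity. Condition (5b) detects the problem, since $\Phi(x(1))-\tilde V(z(1))=2x(1)^2$.

**Quadratic storage on the whole lifted space can lose an arbitrary factor.** It is remarked in [8] that such conditions may be too strong. To quantify this, let $0<a\le1$ and
$$
f=u,\qquad g=u\cos(\pi x/a),\qquad w=\Gamma^2u^2-y^2 .
$$
For every $\Gamma>1$, the function $V=\rho x^2$ is a storage function with $\rho=\nu=(\Gamma^2-1)/2$. Theorem 2 thus certifies every gain bound $\Gamma>1$.

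Now take any model (4) with $\phi(0)=0$ that is dissipative on $\mathbb R^N$ with storage $z'Pz$. Suppose that, from rest, it predicts $y(1)$ to within $1/2$ for the input sequences $(0,1)$ and $(a,1)$. The true values are $1$ and $-1$. With $\bar C=\sum_j\chi_j(1)C_j$, the predictions differ by $a\bar CB$, so $|\bar CB|\ge1/a$.

Dissipation at $(z,u)=(tB,1)$ with $t\to\infty$ gives $|\bar CB|^2\le B'PB$. Dissipation at $(0,1)$ gives $B'PB\le\Gamma^2$. Hence $\Gamma\ge1/a$, whatever the dimension $N$. Theorem 2 would therefore be false for this class of certificates.

## V. Conclusions

Under Assumption 1, bilinear neural Koopman models give a necessary and sufficient certificate for strict dissipativity with quadratically bounded storage. In the setting of Theorem 3(ii), its data requirements have optimal leading exponents. The model in the converse is constructed explicitly and is large, and we make no claim that gradient training finds it. The sharp rates for $L\le1$ are not determined here.

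## Appendix

**Lemma 1 (averaging).** *Let $\Psi,\Phi:\mathcal X\to[0,\infty)$ and $\bar s:\Xi\to\mathbb R$. Suppose that every plant trajectory satisfies*
$$
\Psi(x(l))-\sum_{k<l}\bar s(\xi(k))\le\Phi(x(0))\qquad(0\le l\le T).
$$
*Then some $V_0$ with $\Psi\le V_0\le\Phi$ satisfies, on $\Xi$,*
$$
V_0(f(\xi))-V_0(x)\le\bar s(\xi)+\frac{\Phi(x)-\Psi(x)}{T}.
$$
*If $\Psi=0$ and $\bar s$ is $L_s$-Lipschitz in $x$, then $V_0$ is $L_sG_T$-Lipschitz.*

*Proof.* Let $W_t(x)$ be the supremum of the left side of the hypothesis over all $l\le t$ and all inputs, with $x(0)=x$. Then $\Psi=W_0\le W_t\le\Phi$ for $t\le T$. Prepending one input gives
$$
W_t(f(\xi))\le\bar s(\xi)+W_{t+1}(x).
$$
Average over $0\le t<T$ and set $V_0=T^{-1}\sum_{t<T}W_t$. This gives $V_0(f(\xi))-V_0(x)\le\bar s(\xi)+(W_T(x)-W_0(x))/T$, as required.

For fixed inputs, $x(k)$ is an $L^k$-Lipschitz function of $x(0)$. Suprema and averages preserve a common Lipschitz bound, which proves the last claim. ∎

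**Lemma 2 (gluing).** *Let $0<\eta\le r$ and $V_0,q:\mathcal X\to[0,\infty)$. Suppose that $V_0$ satisfies $\mathrm D(\rho,\nu)$ for $\|\xi\|\ge\eta$ and that $q$ satisfies it for $\|\xi\|\le r$. Suppose also that $V_0,q\le c$ for $\|x\|\le L_F\eta$. Then*
$$
V=\operatorname{median}(V_0-c,\ q,\ V_0+c)
$$
*lies between $V_0$ and $q$, equals $q$ for $\|x\|\le L_F\eta$, and satisfies $\mathrm D(\rho-2c/r^2,\ \nu-2c/r^2)$ on $\Xi$.*

*Proof.* The function $V$ is $q$ clipped to $[V_0-c,V_0+c]$, which gives the first two claims. For the third there are three cases.

- If $\|\xi\|\le\eta$, then $V=q$ at both $x$ and $f(\xi)$.
- If $\eta\le\|\xi\|\le r$, all three arguments of the median satisfy (3). So does $V$, because the median is monotone and commutes with adding a constant.
- If $\|\xi\|\ge r$, then $|V-V_0|\le c$ shows that (3) is violated by at most $2c\le2c\|\xi\|^2/r^2$. ∎

### Proof of Theorem 1

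For $k<T$, concavity, (5a) and $\|y\|\le L_F\|\xi\|$ give
$$
\begin{aligned}
s_{\rho,\nu}(\tilde x,u,\tilde y)&\le s_{\rho,\nu}(x,u,y)+2(Qy+Su)'(\tilde y-y)-2\rho x'(\tilde x-x)\\
&\le s_{\rho,\nu}(x,u,g(\xi))+2\ell\delta_p\|\xi\|=:\bar s(\xi).
\end{aligned}
$$
Let $\Psi(x)=(\Phi(x)-\kappa\|x\|^2-\delta_v)_+$. By (5b), nonnegativity of $\tilde V$ and dissipativity of the model,
$$
\Psi(x(l))\le\tilde V(z(l))\le\Phi(x(0))+\sum_{k<l}\bar s(\xi(k))\qquad(0\le l\le T).
$$
Apply Lemma 1, noting that $\Phi-\Psi\le\kappa\|x\|^2+\delta_v$. For $\|\xi\|\ge\eta$ we have $2\ell\delta_p\|\xi\|+\delta_v/T\le\mu_1\|\xi\|^2$. This proves (i).

For $\|\xi\|\le r$, put $(x_+,y)=F(\xi)$ in (6). The right side is then nonpositive. Hence $q(x)=x'Px$ satisfies $\mathrm D(\rho,\nu)$ there, and so also the inequality with the smaller indices of (i). Lemma 2 gives the storage function in (ii). It is bounded and equals $q$ near the origin, so it has a finite storage bound. ∎

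### Proof of Proposition 1

*Dissipativity.* We claim that, whenever $\chi_j(u)>0$,
$$
v_{\iota(i,j)}-v_i\le s_{\rho,\nu}(x_i,u,y_{ij}(u)).
$$
For active pairs this is (10b). For the others, put $\xi=(0,u)$ and $(x_+,y)=\hat J\xi$ in (6) to get $s_{\rho,\nu}(0,u,\hat Du)\ge0$. The claim then follows from $v_0=0$ and $v_i\ge\rho\|x_i\|^2$.

Average the claim with the weights $z_i\chi_j(u)$. By Jensen's inequality, $v'z^+-v'z\le s_{\rho,\nu}(\psi(z),u,\tilde y)$.

*Prediction errors.* Some node lies within $\delta$ of $f(\xi_{ij})\in\mathcal X$. For an active pair it follows that
$$
\|x_{\iota(i,j)}-\hat f(\xi_{ij})\|\le2\delta,\qquad\|x_{\iota(i,j)}-f(\xi_{ij})\|\le3\delta. \tag{14}
$$
For an inactive pair with $\chi_j(u)>0$, we have $\|(x_i,u)\|\le\lambda+\delta$. In both cases, (2) gives, for $\chi_j(u)>0$,
$$
\|x_{\iota(i,j)}-f(x_i,u)\|\le\delta_p,\qquad\|y_{ij}(u)-g(x_i,u)\|\le\delta_p-L_F\delta .
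$$
Put $\Delta_k=\sum_iz_i(k)\|x_i-x(k)\|$. Then $\Delta_0\le\delta$ and $\Delta_{k+1}\le L\Delta_k+\delta_p$. Also,
$$
\|\tilde x(k)-x(k)\|\le\Delta_k,\qquad\|\tilde y(k)-y(k)\|\le L_F\Delta_k+\delta_p-L_F\delta.
$$
These inequalities give (11), and (5a) for $T=1$.

*Restart cost.* We have
$$
\Phi(f(\xi))-v'z(1)=\sum_{i,j,l}\phi_i(x)\chi_j(u)\phi_l(f(\xi))\,(v_l-v_{\iota(i,j)}).
$$
Every term with positive weight has $\|x_l-\hat f(\xi_{ij})\|\le\delta+2L_F\delta+\delta\le4L_F\delta$. Thus (10c) gives (5b). Finally, (10a) gives $\Phi(x)\le K(\|x\|+\delta)^2$ and $x'Px\le K\|x\|^2$, which justifies the value of $c$. ∎

### Proof of Theorem 2

Write $s_*=s_{\rho_*,\nu_*}$ and $G=G_{T_*}\ge1$. The symbol $\mathsf C$ denotes constants depending only on $\Xi,Q,S,R,L_F,H,K$, and not on the $a_i$. We have $\rho_*\le K$, and (3) at $x=0$ gives $\nu_*\le\mathsf C$.

We choose $a_1\le r_0$, $a_2\le a_1$, $a_3\le1$ and $a_4\le a_2$ sufficiently small, in this order. Then $\delta\le\eta\le r\le r_0$ and $\delta\le\lambda$.

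*Step 1: the local LMI.* Consider the linear system $(x_+,y)=J\xi$. Let $q_t(x)$ be the supremum of $-\sum_{k<t}s_*$ along its trajectories from $x$, with inputs in $\mathbb R^m$.

Fix one such trajectory, and drive the plant with its initial state and inputs multiplied by a small $\alpha>0$. By (2), the plant trajectory divided by $\alpha$ converges to the linear one as $\alpha\to0$. Along the plant trajectory, $-\sum s_*\le K\alpha^2\|x\|^2$. Hence $q_t(x)\le K\|x\|^2$.

Each $q_t$ is a finite partial supremum of a quadratic form, so it is a quadratic form. Appending a zero input shows that $0\le q_t\le q_{t+1}$. Thus $q_t$ converges to some $q(x)=x'Px$ with $0\le P\le KI$. Prepending an input and passing to the limit gives $q(x_+)-q(x)\le s_*(x,u,y)$ whenever $(x_+,y)=J\xi$.

For arbitrary $(x_+,y)=J\xi+e$, the expression $q(x_+)-q(x)-s_*$ is a quadratic form in $(\xi,e)$. Its coefficients are bounded by $\mathsf C$, and it is nonpositive for $e=0$. By Young's inequality, it is at most
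$$
\tfrac\sigma2\|\xi\|^2+\tfrac{\mathsf C_1}{\sigma}\|e\|^2
$$
for some constant $\mathsf C_1\ge1$. Put $\hat e=(x_+,y)-\hat J\xi$ and $\tau=2\mathsf C_1/\sigma$. Since $\|e\|^2\le2\|\hat e\|^2+2\gamma^2\|\xi\|^2$, the bound is at most
$$
\tau(\|\hat e\|^2-\gamma^2\|\xi\|^2)+(\sigma/2+2\tau\gamma^2)\|\xi\|^2 .
$$
Now $\gamma\le\mathsf C(a_1+a_4/a_1)\sigma$, so we can ensure $8\mathsf C_1\gamma^2\le\sigma^2$. Then (6) holds with indices $(\rho_*-\sigma,\nu_*-\sigma)$, and hence with $(\rho,\nu)$. Moreover, $\gamma\le1$, so $\|\hat D\|\le L_F+1$.

*Step 2: a regular storage function.* Apply Lemma 1 with horizon $T_*$, $\Psi=0$, upper function $K\|x\|^2$ and $\bar s(\xi)=s_*(x,u,g(\xi))$. It gives a $\mathsf CG$-Lipschitz function $V_0$ with $0\le V_0\le K\|x\|^2$ that satisfies $\mathrm D(\rho_*-K/T_*,\nu_*)$.

By Step 1, $q$ satisfies $\mathrm D(\rho_*-\sigma,\nu_*-\sigma)$ for $\|\xi\|\le r$. For $c=K(L_F\eta+\delta)^2$ and small $a_2$,
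$$
2c/r^2\le8KL_F^2a_2^2\sigma/a_1^2\le\sigma/3. \tag{15}
$$
Lemma 2 now gives a function $V$ with $0\le V\le K\|x\|^2$ that equals $q$ for $\|x\|\le\eta$ and satisfies $\mathrm D(\rho+\sigma,\nu+\sigma)$ on $\Xi$. As a median of $\mathsf CG$-Lipschitz functions, $V$ is $\mathsf CG$-Lipschitz.

*Step 3: feasibility.* Set $v_i=V(x_i)$. Condition (10a) follows from Step 2 and the observation after Definition 1.

For (10b), take an active pair and put $t=\|\xi_{ij}\|\ge\lambda\ge\delta$. Step 2 gives
$$
V(f(\xi_{ij}))-v_i\le s_{\rho,\nu}(x_i,u_j,g(\xi_{ij}))-\sigma t^2 .
$$
For $\|u-u_j\|\le\delta$, replacing $(u_j,g(\xi_{ij}))$ by $(u,y_{ij}(u))$ changes the quadratic form on the right by at most $\mathsf C\delta t$.

By (14), the points $f(\xi_{ij})$ and $x_{\iota(i,j)}$ are at most $3\delta$ apart and have norm at most $4L_Ft$. If $4L_Ft\le\eta$, then $V=q$ at both points, so the two values differ by at most $\mathsf C\delta t$. Otherwise, they differ by at most $\mathsf CG\delta\le\mathsf CG\delta t^2/\eta^2$. The total change is therefore at most
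$$
\mathsf C\Big(\frac\delta\lambda+\frac{G\delta}{\eta^2}\Big)t^2\le\mathsf C\Big(a_3+\frac{a_4}{a_2^2}\Big)\sigma t^2\le\sigma t^2 .
$$
This proves (10b).

In (10c), an active pair has $\|x_l-x_{\iota(i,j)}\|\le\mathsf C\delta$, so the left side is at most $\mathsf CG\delta\le\mathsf Ca_4\sigma^4$. An inactive pair has $\|x_l\|\le\mathsf C\lambda$, so the left side is at most $\mathsf C\lambda^2\le\mathsf C(a_4/a_3)^2\sigma^6$. For small $a_4$, both are at most $\delta_v=a_2^2\sigma^4/3$.

*Step 4: the loss of margin.* We have $\delta_p\le\mathsf C\lambda=O(\delta/\sigma)$. Hence
$$
\frac{2\ell\delta_p}{\eta}\le\frac{\mathsf Ca_4\sigma^{3/2}}{a_2a_3}\le\frac\sigma3
$$
for small $a_4$. Together with $\delta_v/\eta^2=\sigma/3$ and (15), this gives $\mu\le\sigma$. ∎

### Proof of Theorem 3(i)

Apply Theorem 2 with $\rho_*=\nu_*$ equal to the given margin $\rho$, and with
$$
T_*=\lceil(1+\varepsilon/2)K/\rho\rceil,\qquad\sigma=\varepsilon\rho/12,\qquad\delta=L^{-(1+3\varepsilon/4)K/\rho}.
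$$
We have $\rho-K/T_*\ge\varepsilon\rho/3$ and $G_{T_*}\le L^{T_*}/(L-1)$, so (12) holds for small $\rho$. The test accepts exactly when the program with parameters (13) certifies the plant. It never accepts a plant that is not dissipative, by Theorem 1 and Proposition 1. It accepts every plant with the required margin, by Theorem 2.

It remains to construct $\hat F$. Take the $O(\delta_x^{-d})$ cubes of a grid of spacing $\delta_x$ that lie in $\Xi$. By convexity, every point of $\Xi$ is within $O(\delta_x)$ of one of them. On each cube, interpolate the measurements by a polynomial of degree less than $\beta$, using a scaled copy of a fixed unisolvent set. Define $\hat F$ by the polynomial of a nearest cube.

Polynomial reproduction and Taylor's theorem give the error $O(\delta_d+\delta_x^\beta)$. The stated $\delta_d$ is $o(\delta)$, so $O(\delta^{-d/\beta})$ queries suffice. For small $\rho$ this is within the stated bound. For $\beta=1$ and general $\Xi$, use the nearest measurement instead. ∎

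### Proof of Theorem 3(ii)

*Step 1: a circle map.* Choose $a>0$ with $La<2\pi$ and $2\pi/L<2\pi-2a$. On $[0,2\pi]$ put
$$
h_0(\theta)=\min\{L\theta,2\pi\}-L\,(a-|\theta-2\pi+a|)_+,
$$
and extend it by $h_0(\theta+2\pi)=h_0(\theta)+2\pi$. This function is affine near every multiple of $2\pi$.

Fix an interval $[\theta_a,\theta_b]\subset(2\pi/L,2\pi-2a)$ with $\theta_a<\theta_b$. Convolving $h_0$ with a narrow even mollifier gives a smooth $h$ such that

- $|h'|\le L$ and $h((0,2\pi])\subset(0,2\pi]$;
- $h(\theta)=L\theta$ on $[0,\theta_b/L]$;
- $h=2\pi$ on $[\theta_a,\theta_b]$.

The function $\omega(\theta)=(h(\theta)-\theta)/(2\pi)$ is smooth and $2\pi$-periodic.

*Step 2: a dissipative plant.* Write $x=(te^{\mathrm i\theta},\zeta)\in\mathbb C\times\mathbb R^{n-2}$ with $\theta\in(0,2\pi]$, and put $b=\sqrt\varepsilon/4$. Choose a smooth $\alpha:\mathcal U\to[0,1]$ that vanishes near $0$ and equals $1$ for $\|u\|\ge b/2$.

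Choose also a smooth $\varrho$ that vanishes near $0$, equals $t$ for $t\ge1/2$, and satisfies $0\le\varrho(t)\le t$ and $0\le\varrho'\le L$. Mollifying $\min\{t,L(t-t_0)_+\}$ for a small $t_0>0$ produces one. For $\rho<\min\{1,K\}$, define
$$
\begin{aligned}
f(x,u)&=\alpha(u)\big(\varrho(t)e^{\mathrm ih(\theta)},\ \zeta\big),\\
E(x,u)&=\rho\|f(x,u)\|^2-(K-\rho)\,\alpha(u)^2\varrho(t)^2\,\omega(\theta),\\
g(x,u)&=\rho u+E(x,u)\,u/\|u\|^2 .
\end{aligned}
$$
The cutoffs make these maps smooth, with derivative bounds independent of $\rho$. Near the origin, $F=(0,\rho u)$. Also, $\|f\|\le\|x\|$. The singular values of $\partial f/\partial x$ are among $\alpha\varrho'$, $\alpha\varrho|h'|/t$ and $\alpha$, all of which are at most $L$. The plant therefore lies in $\mathcal F$ for large $\Lambda$.

Let
$$
V(x)=\rho\|x\|^2+(K-\rho)\,t^2\Big(1-\frac\theta{2\pi}\Big),
$$
so that $0\le V\le K\|x\|^2$. Since $h(\theta)\in(0,2\pi]$,
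$$
V(f)-V(x)+\rho\|x\|^2=E-(K-\rho)(t^2-\alpha^2\varrho^2)\Big(1-\frac\theta{2\pi}\Big)\le E=g'u-\rho\|u\|^2 .
$$
This *base plant* thus has indices $(\rho,\rho)$ and storage bound $K$.

*Step 3: nearby plants.* Consider the open set
$$
\Omega=\{1/2<t<3/4,\ \ \theta_a<\theta<\theta_b,\ \ \|\zeta\|<b,\ \ b/2<\|u\|<b\}\subset\Xi.
$$
On $\Omega$ we have $f=(t,\zeta)$, so $\|\partial f/\partial x\|=1$. Put
$$
T=\lfloor(1-\varepsilon/2)K/\rho\rfloor,\qquad\lambda_T=\mathsf C_0L^{-T/\beta},
$$
where $\mathsf C_0\ge1$ is chosen below. Fix a smooth function $\varphi$ with values in $[0,1]$, support in the open unit ball of $\mathbb R^d$, and $\varphi(0)=1$.

Take a ball of radius $\lambda_T$ in $\Omega$, with center $\bar\xi=(\bar te^{\mathrm i\bar\theta},\bar\zeta,\bar u)$. Define $\bar f$ by rotating the complex component of $f$ through the angle
$$
\bar\theta L^{1-T}\varphi\big((\xi-\bar\xi)/\lambda_T\big),
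$$
and leave $g$ unchanged.

The derivatives of this angle of orders $1,\dots,\beta$ are $O(1/\mathsf C_0)$, uniformly in $T$. For a large fixed $\mathsf C_0$, we get $\|\partial\bar f/\partial x\|\le1+O(1/\mathsf C_0)\le L$ on the ball. Rotation preserves the norm, so $\bar f$ maps into $\mathcal X$. Hence all these plants lie in $\mathcal F$ for $\Lambda\ge\Lambda_0$, with $\Lambda_0$ independent of $\rho$. Moreover, $\bar f=f$ outside the ball, and
$$
\|\bar f-f\|\le2\pi L^{1-T}. \tag{16}
$$

*Step 4: the nearby plants are not dissipative.* Let $\theta_k=\bar\theta L^{k+1-T}$ for $0\le k<T$. Apply the constant input $\bar u$ at the states $(\bar te^{\mathrm i\theta_k},\bar\zeta)$.

For $k\le T-2$ we have $\theta_k\le\theta_b/L<\theta_a$. The perturbation vanishes there, and the next angle is $\theta_{k+1}$. For $k=T-1$, the state-input pair is $\bar\xi$, and the next angle is $2\pi+\theta_0$. These states therefore form a periodic orbit of $\bar f$.

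By telescoping,
$$
\sum_{k<T}\omega(\theta_k)=1-\frac{\theta_0}{2\pi}\ge1-L^{1-T}.
$$
Also, $\|\bar u\|^2+\|\bar\zeta\|^2\le2b^2\le\varepsilon\bar t^2/2$. The supply over one period is therefore
$$
\begin{aligned}
\sum_{k<T}y(k)'\bar u&=T\rho\big(\bar t^2+\|\bar\zeta\|^2+\|\bar u\|^2\big)-(K-\rho)\,\bar t^2\sum_{k<T}\omega(\theta_k)\\
&\le\bar t^2\Big[(1-\varepsilon^2/4)K-(K-\rho)(1-L^{1-T})\Big].
\end{aligned}
$$
This is negative for small $\rho$. Summing (3) around the orbit shows that no storage function exists.

*Step 5: the lower bounds.* For small $\rho$, the right side of (16) is at most $L^{-(1-\varepsilon)K/\rho}$. At that noise level, the exact answers of the base plant are admissible answers for a plant that is not dissipative. No test can then resolve the margin.

Now let $\delta_d=0$. The set $\Omega$ does not depend on $\rho$, so it contains $M_0\ge c_0L^{dT/\beta}$ disjoint balls of radius $\lambda_T$, with $c_0>0$ independent of $\rho$. Run a test with the same random seed on the base plant and on the plant perturbed in one of these balls. The two runs agree until that ball is queried.

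If the test resolves the margin, the two acceptance probabilities differ by at least $1/3$. On the base plant, the test must therefore query each ball with probability at least $1/3$. Its expected number of queries is at least $M_0/3$, which exceeds $L^{(1-\varepsilon)dK/(\beta\rho)}$ for small $\rho$. ∎
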